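# How Many Observations Does It Take to Learn k Rigid Prototypes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Berezney and Xu tested their k-prototype algorithm on planted data: copies of k hidden m-point structures in 3D, perturbed by Gaussian noise, moved rigidly, and stripped of point labels. We ask how many copies any method needs to recover almost every choice of prototypes, when m and k are fixed and the known noise level σ tends to infinity. With labels, one prototype needs σ⁴ copies. Without labels, we show that the exponent is $4(9m)^{1/3}+O(1)$. Moreover, for each fixed k and all m outside a set of density zero, the exponent is exactly 4s, where s is the least integer with $1^2+2^2+\dots+(s+1)^2\ge 3m$. This value does not depend on k. For $m\ge12$ and $k\le 2^m$, the exponent is $\Theta(m^{1/3}+(\log k)^{4/3})$. The results concern sample size, not running time.

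## 1 Introduction

A prototype is meant to reveal a pattern shared by many imperfect observations. Ding, Berezney and Xu [9] formulated prototype learning for 3D rigid structures in order to find patterns in the positions of chromosome territories. They gave approximation algorithms for minimizing the total alignment cost, and identified missing point labels as the main obstacle. Their experiments measure something else, namely how close the output is to planted prototypes.

In this paper, we study the question behind those experiments: *how many observations are needed before the planted prototypes can be recovered at all?* We consider strong noise, where a single observation can be neither aligned, nor matched, nor assigned to a cluster reliably.

**Related work:** The planted model is an orbit recovery problem. For such problems, the sample size is governed by the lowest degree of invariant polynomials that determine the signal [1,2,3]. That degree must be found separately for each group action. The resulting sample size is σ⁴ for labeled point clouds [16], and σ⁶ for generic signals under cyclic shifts [15]. It is also σ⁶ for generic band-limited functions on at least three spherical shells [4], where noise affects function values rather than point positions. Liu and Moitra [13] treat mixtures of such functions, with an exponent that grows with k. Permutations without rotations are considered in [10,11].

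For rotations and permutations together, Boutin and Kemper [7] showed that a generic point set is determined by its unlabeled distances. Hordan, Derksen, Petrache and Dym [12] showed that invariants of degree at most $18m^2$ separate all m-point clouds in 3D. Both results give an exponent $O(m^2)$ for one prototype. We know of no earlier determination of the exponent for generic prototypes.

**Our contributions and main ideas:** Let
$$N(s)=1^2+2^2+\dots+(s+1)^2,\qquad \kappa(x)=\min\{s:N(s)\ge x\}=(3x)^{1/3}+O(1).$$
Write $e(m,k)$ for the exponent of σ needed to recover almost every mixture of k prototypes (Definition 3).

For one prototype and $m\ge12$, Theorem 1 gives
$$4\kappa(3m-2)\le e(m,1)\le 4\kappa(3m+52)+12.$$
The key observation is that invariants of degree 2s see only the sums $\sum_i f(x_i)$ in which f has degree at most s in the four quantities $(x,|x|^2)$. There are $N(s)$ such sums. We show that nearly all of them can be recovered, and that $3m+O(1)$ of them determine a generic structure.

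For fixed k and large m, Theorem 2 sharpens the upper bound to $4\kappa(3m+C_k)$. This equals the lower bound for all m outside a set of density zero.

Theorem 3 allows any $k\le2^m$. It shows that up to $\exp(o(m^{1/4}))$ prototypes have the same exponent as one, to leading order, and that this fails once $\log k$ exceeds a large multiple of $m^{1/4}$.

Several tools come from earlier work. Lemma 1 is a version of the principle in [1,2,3]. Lemma 2 adapts the stationarity argument of Blomenhofer and Casarotti [5], who trace it to Ådlandsvik and Nenashev. Lemma 3 is in the spirit of frequency marching [2,4]. Lemma 4 is an analogue, for equally weighted points, of identifiability arguments for secant varieties [8,14].

## 2 Preliminaries

Throughout, $m\ge12$. A property is *generic* if it holds outside a proper algebraic subset.

**Definition 1 (Shape and Mixture).** *Let $V=\{(x_1,\dots,x_m)\in(\mathbb R^3)^m:\sum_i x_i=0\}$ and $G=O(3)\times S_m$. A shape is a G-orbit in V. A k-mixture is a probability measure $\mu=\sum_{a=1}^k w_a\delta_{Q_a}$ on shapes, with each prototype $Q_a$ in the unit ball of V.*

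The alignment cost of [9] is the minimum, over rigid motions and bijections, of the total distance between matched points. It is a metric on shapes. We compare mixtures by the Earth Mover's Distance over this metric, which makes the set of k-mixtures compact.

**Definition 2 (Planted Model).** *To draw an observation, choose a with probability $w_a$ and add independent $\mathcal N(0,\sigma^2I_3)$ noise to each point of $Q_a$. Then apply a uniformly random element of G and an independent random translation whose law does not depend on μ.*

The centroid of an observation is independent of its centered part and carries no information about μ. We may therefore assume that we observe $gQ_a+\sigma\xi$, with ξ standard Gaussian on V.

**Definition 3 (Sample Exponent).** *An estimator receives σ and $n=n(\sigma)$ independent observations. It is consistent at μ if its output tends to μ in probability as $\sigma\to\infty$ through the integers. We let $e(m,k)$ be the infimum of all e for which some estimator with $n=\lceil\sigma^e\rceil$ is consistent for Lebesgue-almost all weights and prototypes.*

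An *invariant* is a G-invariant polynomial on V. Invariants have no terms of odd degree, since $-I\in O(3)$. Two mixtures, or two structures, *agree to degree D* if every invariant of degree at most D has the same average on both.

**Lemma 1.**

*(a) Suppose that $n/\sigma^{2D}\to\infty$. There is an estimator that is consistent at every μ with which no other k-mixture agrees to degree D.*

*(b) Let $1\le t\le k$. Suppose that, for fixed weights and fixed $Q_{t+1},\dots,Q_k$, the averages of all invariants of degree less than D are functions of fewer than $t(3m-6)$ polynomials in $Q_1,\dots,Q_t$. If $n/\sigma^{2D}\to0$, then every estimator is consistent only on a set of measure zero.*

*Proof.* (a) For an invariant I of degree at most D, put $\hat I=\exp(-\sigma^2\Delta/2)I$, where Δ is the Laplacian on V. Evaluated at an observation, $\hat I$ has mean $\int I\,d\mu$ and variance $O(\sigma^{2D})$. Thus the averages of a basis of these invariants can be estimated with error tending to zero. Output a k-mixture whose averages are closest to the estimates. Compactness gives consistency.

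(b) Let μ and μ′ agree to degree $D-1$, and let X and X′ be the corresponding random vectors $gQ_a$. They have mean zero and norm at most 1. Averaging over G shows that $\mathbb EX^{\otimes j}=\mathbb EX'^{\otimes j}$ for $j<D$.

Relative to $\gamma=\mathcal N(0,\sigma^2I)$, an observation from μ has density
$$p(y)=\mathbb E\exp\big(\langle y,X\rangle/\sigma^2-|X|^2/(2\sigma^2)\big).$$
Jensen's inequality gives $p\ge \exp(-1/2)$. For independent X and X′, we have $\int pp'\,d\gamma=\mathbb E\exp(\langle X,X'\rangle/\sigma^2)$. Expanding the exponential,
$$\int\frac{(p-p')^2}{p}\,d\gamma\le \exp(1/2)\sum_{j\ge D}\frac{\|\mathbb EX^{\otimes j}-\mathbb EX'^{\otimes j}\|^2}{j!\,\sigma^{2j}}\le18\,\sigma^{-2D}.$$
So the total variation distance between the two samples tends to zero. No estimator is consistent at both mixtures unless they are equal.

Fix positive weights and $Q_{t+1},\dots,Q_k$, and let Ψ be the given polynomial map on $V^t$. Outside a proper algebraic subset, Ψ has constant rank, and its fibers have dimension greater than $t(3m-3)-t(3m-6)=3t$. Within one fiber, all parameters at which the estimator is consistent describe the same mixture. They lie in finitely many products of orbits, each of dimension at most 3t. Fubini's theorem finishes the proof. □

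**Harmonic moments.** Let $H_\ell$ be the space of homogeneous harmonic polynomials of degree ℓ on $\mathbb R^3$. It has dimension $2\ell+1$, and the space of all polynomials is $\bigoplus_{j,\ell}|x|^{2j}H_\ell$.

We identify $\bigoplus_\ell H_\ell$ with the ring $\mathbb R[z]/(|z|^2)$, and always multiply harmonics in this ring. The substitution
$$z=(\alpha^2-\beta^2,\ i(\alpha^2+\beta^2),\ 2\alpha\beta)\tag{1}$$
preserves products and identifies $H_\ell\otimes\mathbb C$ with the binary forms of degree 2ℓ.

**Definition 4 (Moments and Covariants).** *The moments of X are*
$$M_{j,\ell}(X)=\sum_i|x_i|^{2j}\langle x_i,z\rangle^\ell\in H_\ell .$$
*We write $u_\ell=M_{0,\ell}$. A covariant is an $S_m$-invariant, $O(3)$-equivariant polynomial map $V\to H_\ell$. Its degree means its degree in X.*

For a suitably scaled invariant inner product on $H_\ell$, we have $\langle h,M_{j,\ell}(X)\rangle=\sum_i|x_i|^{2j}h(x_i)$. Moments and products of covariants are covariants. The inner product of two covariants is an invariant.

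**Definition 5 (Admissible Space).** *Let $\mathcal P_t$ denote the polynomials of degree at most t. A finite sum F of spaces $|x|^{2j}H_\ell$ is admissible if it contains $\mathcal P_1$ and is invariant under translations.*

The spaces $\mathcal P_t$ with $t\ge1$ are admissible. For $s>b\ge0$, so are
$$F_{s,b}=\bigoplus_{j+\ell\le s,\ j\le s-b}|x|^{2j}H_\ell,\qquad F_s=F_{s,0}.$$
Indeed, a partial derivative maps the summand $(j,\ell)$ into the summands $(j,\ell-1)$ and $(j-1,\ell+1)$. Counting gives
$$\dim F_s=N(s),\qquad \dim F_{s,b}=N(s)-N(b-1)\quad(b\ge1).$$

**Lemma 2.** *Let F be admissible.*

*(a) If $3r\le\dim F-4$, then the gradients of $f\in F$ at r generic points can be prescribed arbitrarily.*

*(b) If $3m\ge\dim F+5$, then, as X ranges over V, the moments belonging to F, other than $M_{0,0}$ and $M_{0,1}$, jointly take a set of values with nonempty interior.*

*Proof.* For an r-tuple X, let
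$$L_X=\{f\in F:\nabla f(x_i)=0\text{ for all }i\},\qquad E(X)=\{\nabla f(0):f\in L_X\}.$$
Let $c_r$ be the generic dimension of $E(X)$. By translation invariance, $c_r$ is the drop in $\dim L_X$ caused by one more generic point. The sequence $c_r$ is nonincreasing. Its sum is $\dim F-1$, because only constants have zero gradient everywhere.

Suppose that $c_r=c_{r+1}$. Then deleting any point of a generic $(r+1)$-tuple leaves E unchanged. Exchanging points one at a time shows that $E(X)$ is one fixed subspace for generic X. Since $E(gX)=gE(X)$ for $g\in O(3)$, this subspace is 0 or $\mathbb R^3$.

Hence the values 1 and 2 each occur at most once among the $c_r$. If the value 3 occurs $r_0$ times, then
$$\dim F-4\le3r_0\le\dim F-1.$$
This proves (a).

In (b) we have $m\ge r_0+2$, so $L_X$ consists of constants for generic X. By translation invariance, we may take such an X in V. The map from $(\mathbb R^3)^m$ to the moments other than $M_{0,0}$ is then a submersion at X. Restricting to $M_{0,1}=0$ proves (b). □

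## 3 1-Prototype learning

The estimator of Lemma 1 never aligns or matches individual observations. To analyze it, we show that the invariants determine a generic prototype in two steps.

1. They determine its moments, up to one orthogonal transformation (Section 3.1).
2. These moments determine its points, up to order (Section 3.2).

Section 3.3 proves the lower bound.

### 3.1 Alignment through moments

**Lemma 3.** *Let $X\in V$ be generic and $s\ge3$. If $Y\in V$ agrees with X to degree $2s+6$, then, after an orthogonal transformation of Y, we have $M_{j,\ell}(Y)=M_{j,\ell}(X)$ whenever $j+\ell\le s$.*

*Proof.* Identify $H_1$ with $\mathbb R^3$, and let $S=\sum_i x_ix_i^{\mathsf T}$, so that $u_2=z^{\mathsf T}Sz$. Consider the covariants
$$v_1=M_{1,1},\qquad v_2=M_{2,1},\qquad v_3=Sv_1,\qquad q=z^{\mathsf T}S^2z,\tag{2}$$
of degrees 3, 5, 5 and 4. Define $B_0=\{1\}$ and
$$\begin{aligned}
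B_1&=\{v_1,v_2,v_3\},\\
B_2&=\{u_2,q\}\cup v_1B_1,\\
B_3&=u_2B_1\cup qB_1\cup\{v_1^3\},\\
B_4&=u_2B_2\cup u_3B_1\cup\{qv_1^2\},\\
B_\ell&=u_2B_{\ell-2}\cup u_3B_{\ell-3}\qquad(\ell\ge5).
\end{aligned}$$
Every member of $B_\ell$ has degree at most $\ell+6$.

We claim that $B_\ell$ spans $H_\ell$ at a generic X. Since $\dim F_3=30$ and $m\ge12$, Lemma 2(b) lets us treat $S,v_1,v_2,u_3$ as independent generic quantities. In particular, $B_1$ is a basis.

Use an eigenbasis of S. The eigenvalues are distinct, so $|z|^2$, $z^{\mathsf T}Sz$ and $z^{\mathsf T}S^2z$ span the same space as $z_1^2,z_2^2,z_3^2$. Modulo $u_2$ and q, our ring is therefore $\mathbb R[z]/(z_1^2,z_2^2,z_3^2)$. Write $v_1=(a_1,a_2,a_3)$, with all $a_i\ne0$.

- In this quotient, multiplication by $v_1$ from degree 1 to degree 2 has determinant $\pm2a_1a_2a_3$. Hence $B_2$ spans.
- In degree 3, the quotient is spanned by $v_1^3=6a_1a_2a_3z_1z_2z_3$. Hence $B_3$ spans.
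- In degree 4, the quotient vanishes. Hence $H_4=u_2H_2+qH_2$.

Under (1), $u_2$ and $u_3$ are coprime binary forms of degrees 4 and 6. Thus $u_2H_2+u_3H_1$ has dimension 8 and is a hyperplane in $H_4$. It does not contain $qH_2$. Squares span $H_2$, so $qv_1^2$ lies outside the hyperplane for generic $v_1$. Hence $B_4$ spans.

Finally, coprime binary forms of degrees 4 and 6 generate all forms of degree at least 9, because their Sylvester matrix is invertible. So $H_\ell=u_2H_{\ell-2}+u_3H_{\ell-3}$ for $\ell\ge5$, and the claim follows.

Now compare X and Y. The Gram matrix of $v_1,v_2,v_3$ consists of invariants of degree at most 10. We can therefore transform Y so that these three vectors are the same for X and Y.

The products $v_av_b$ span $H_2$, and their inner products with $u_2$ have degree at most 12. So $u_2$ is the same for X and Y. Since $\operatorname{tr}S$ is an invariant, so are S, q and all members of $B_3$. The inner products of $u_3$ with $B_3$ also have degree at most 12. Hence $u_3$, and then every $B_\ell$, is the same for X and Y.

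For $j+\ell\le s$, the inner products of $M_{j,\ell}$ with $B_\ell$ have degree at most $2j+2\ell+6\le2s+6$. They determine $M_{j,\ell}$. □

### 3.2 Prototype reconstruction

A structure has 3m coordinates. The next lemma shows that an admissible space needs only a constant number of extra dimensions to determine them.

**Lemma 4.** *Let $F\supseteq\mathcal P_5$ be admissible, with $\dim F\ge3m+52$, and let $X\in V$ be generic. If $\sum_if(y_i)=\sum_if(x_i)$ for all $f\in F$, then Y is a reordering of X.*

*Proof.* The set of X for which the conclusion fails is semialgebraic and translation invariant. It suffices to show that it has empty interior in $(\mathbb R^3)^m$.

Call X *regular* if, for every pair $i\ne j$, a function $f\in F$ can be given arbitrary gradients at all m points together with arbitrary Hessians at $x_i$ and $x_j$. We first show that a generic X is regular.

Fix $x_1\ne x_2$. The 18 first and second derivatives at these two points are independent functionals on $\mathcal P_5$. Let $K\subset F^*$ be their span. By Lemma 2(a), there are $m+16$ points whose gradient functionals form a direct sum U of three-dimensional spaces. Since $\dim(K\cap U)\le18$, projection to some 18 summands is injective on $K\cap U$. The sum of the other $m-2$ summands then meets K only in 0. This gives one configuration with the required property for the pair $(1,2)$. The property is a rank condition, so it holds generically, and by symmetry for all pairs.

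Suppose that the conclusion fails on an open set. Semialgebraic sets admit semialgebraic choice functions, and these are smooth on a dense open set [6]. So on a smaller open set there is a smooth map $X\mapsto Y(X)$, with $Y(X)$ never a reordering of X, such that
$$\sum_if(x_i)=\sum_if(y_i(X))\qquad(f\in F).\tag{3}$$
Let A be its derivative. Differentiating (3) gives
$$(\nabla f(x_i))_i=A^{\mathsf T}(\nabla f(y_i))_i.\tag{4}$$
At a regular X the left side is arbitrary, so A is invertible. We may thus choose X so that both X and Y are regular. By (4), the spaces $L_X$ and $L_Y$ from Lemma 2 are equal. Call this space L.

For $f\in L$, differentiating (3) twice gives
$$\bigoplus_i\operatorname{Hess}f(x_i)=A^{\mathsf T}\Big(\bigoplus_i\operatorname{Hess}f(y_i)\Big)A.\tag{5}$$
Take determinants, viewed as polynomials on L. The determinant of a symmetric $3\times3$ matrix is irreducible. By regularity, the factors $\det\operatorname{Hess}f(x_i)$ are therefore irreducible and pairwise nonproportional, and the same holds for Y. By unique factorization, we can reorder Y so that $\det\operatorname{Hess}f(x_i)$ and $\det\operatorname{Hess}f(y_i)$ are proportional for each i.

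Fix i and a nonzero $v\in\mathbb R^3$. Choose f generic in the subspace
$$\{f\in L:\operatorname{Hess}f(x_i)\,v=0\}.$$
By regularity, its Hessian is nonsingular at every $x_j$ with $j\ne i$, and hence at every $y_j$ with $j\ne i$. Equation (5) now shows that A sends the vector v, placed in block i, to a vector v′ supported in block i.

Equation (4) then gives $\partial_vh(x_i)=\partial_{v'}h(y_i)$ for every $h\in F$. Linear h gives $v'=v$, and $h=|x|^2$ gives $\langle v,x_i\rangle=\langle v,y_i\rangle$. Since i and v were arbitrary, $Y=X$, a contradiction. □

### 3.3 Lower bound

**Lemma 5.** *Every invariant of degree at most 2s is a polynomial in the moments $M_{j,\ell}$ with $j+\ell\le s$.*

*Proof.* The $S_m$-invariant polynomials are generated, as a graded algebra, by the power sums $\sum_if(x_i)$ [17]. Hence the invariant is a sum of terms $T(M_{j_1,\ell_1},\dots,M_{j_p,\ell_p})$, with T multilinear and $\sum_i(2j_i+\ell_i)\le2s$. Averaging over $O(3)$, we may assume that each T is invariant.

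If $T\ne0$, then $H_{\ell_1}$ occurs in $H_{\ell_2}\otimes\dots\otimes H_{\ell_p}$. The Clebsch–Gordan rule gives $\ell_1\le\ell_2+\dots+\ell_p$, so $2j_1+2\ell_1\le2s$. The same argument applies to every factor. □

**Theorem 1.** *For $m\ge12$,*
$$4\kappa(3m-2)\le e(m,1)\le4\kappa(3m+52)+12.$$
*In particular, $e(m,1)=4(9m)^{1/3}+O(1)$. The lower bound also holds for $e(m,k)$, for every k.*

*Proof.* Let $s=\kappa(3m+52)$. Then $s\ge5$, so $F_s\supseteq\mathcal P_5$. By Lemmas 3 and 4, the invariants of degree at most $2s+6$ determine a generic shape. Lemma 1(a) gives the upper bound.

Now let $s=\kappa(3m-2)$. Invariants of degree less than 2s have degree at most $2s-2$. Since $M_{0,0}$ and $M_{0,1}$ are constant on V, Lemma 5 shows that they are functions of $N(s-1)-4\le3m-7$ polynomials. Apply Lemma 1(b) with $t=1$ and $D=2s$. □

*Remark 1.* If the orientation is known and only the labels are missing, the group is $S_m$. The same argument with $F=\mathcal P_D$, and without Lemma 3, gives the exponent $2(18m)^{1/3}+O(1)$. So the three unknown rotation parameters multiply the exponent by a factor tending to $4^{1/3}$.

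## 4 k-Prototype learning

We first separate the clusters by Prony's method. We then remove the resulting loss in degree, together with the additive 6 in Lemma 3. All weights $w_a$ in this section are positive.

**Lemma 6.** *Let μ have generic prototypes, and let a k-mixture μ′ agree with μ to degree $D\ge4k-2$. Then $\mu'=\sum_aw_a\delta_{Q'_a}$, where $Q'_a$ agrees with $Q_a$ to degree $D-2k+2$.*

*Proof.* Let $\rho(X)=\sum_i|x_i|^2$. The two distributions of ρ have at most k atoms each and share their first $2k-1$ moments, so they are equal. The values $\rho(Q_a)$ are distinct. Hence μ′ has exactly one atom $Q'_a$ above each value, with weight $w_a$.

Let $\lambda_a$ be the Lagrange polynomials of degree $k-1$ for these values. For an invariant I of degree at most $D-2k+2$, averaging $\lambda_a(\rho)I$ gives $I(Q_a)=I(Q'_a)$. □

Lemma 5 says that a moment in $H_\ell$ must be paired with a covariant of degree at least ℓ. For large ℓ, degree exactly ℓ suffices, even for k prototypes at once.

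**Lemma 7.** *For every k there is $\ell_0$ with the following property. Let $\ell\ge\ell_0$, let $3m\ge\dim\mathcal P_{6k+1}+5$, and let $Q_1,\dots,Q_k$ be generic. As C ranges over the products of $u_2,\dots,u_{6k+1}$ of degree ℓ, the vectors $(C(Q_1),\dots,C(Q_k))$ span $H_\ell^k$.*

*Proof.* By Lemma 2(b), the values $u_p(Q_a)$ can be treated as independent variables. Spanning is a rank condition, so one complex example suffices. We give it in terms of binary forms.

Split the indices $2,\dots,6k+1$ into k blocks of six consecutive integers. For prototype a, set all u's outside block a to zero. On that block, say $p,\dots,p+5$, use
$$\beta^{2p},\quad\beta^{2p+2},\quad\alpha^{2p+4},\quad\alpha^{2p+6},\quad\alpha\beta^{2p+7},\quad\alpha^{2p+9}\beta.$$
Products from this block vanish at the other prototypes. It remains to obtain every monomial $\alpha^c\beta^d$ with $c+d=2\ell$.

Consecutive integers are coprime. So for some B, the first four forms generate $\alpha^{2t}$ and $\beta^{2t}$ for all $t\ge B$. Put $R=2B+2p+8$.

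- If $c,d\ge R$ are even, we are done. If $c,d\ge R$ are odd, first divide by the fifth form.
- If $c<R$, divide by the c-th power of the fifth form. For large ℓ, this leaves $\beta^{2t}$ with $t\ge B$.
- If $d<R$, use the sixth form in the same way. □

**Theorem 2.** *For every k there is a constant $C_k$ such that, for all $m\ge C_k$,*
$$4\kappa(3m-2)\le e(m,k)\le4\kappa(3m+C_k).$$
*Consequently, $e(m,k)=4\kappa(3m)$ for all but $O_k(M^{1/3})$ integers $m\le M$. For these m, almost every mixture can be recovered if $n/\sigma^{4\kappa(3m)}\to\infty$. If this ratio tends to zero, every estimator is consistent only on a set of measure zero.*

*Proof.* The lower bound was proved in Theorem 1. For the upper bound, let $b=\ell_0+k+1$ and $s=\kappa(3m+C_k)$. Choose $C_k\ge N(b-1)+52$ so large that Lemma 7 applies and $s\ge\max\{7k+3,\,b+5\}$.

Let μ have generic prototypes, and let μ′ agree with it to degree 2s. By Lemmas 6 and 3, we can write $\mu'=\sum_aw_a\delta_{Q'_a}$ and orient each $Q'_a$ so that
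$$M_{j,\ell}(Q'_a)=M_{j,\ell}(Q_a)\qquad\text{for }j+\ell\le s-k-2.\tag{6}$$
In particular, $u_2,\dots,u_{6k+1}$ take the same values at $Q_a$ and $Q'_a$.

Now let $\ell\ge\ell_0$ and $j+\ell\le s$. For each product C in Lemma 7, the invariant $\langle M_{j,\ell},C\rangle$ has degree $2j+2\ell\le2s$. Hence
$$\sum_aw_a\big\langle M_{j,\ell}(Q_a)-M_{j,\ell}(Q'_a),\,C(Q_a)\big\rangle=0.$$
By Lemma 7, all k differences vanish.

The moments with $\ell<\ell_0$ and $j\le s-b$ are covered by (6). So $Q_a$ and $Q'_a$ share all moments belonging to $F_{s,b}$. This space contains $\mathcal P_5$ and has dimension
$$N(s)-N(b-1)\ge3m+52.$$
Lemma 4 gives $\mu'=\mu$, and Lemma 1(a) applies with $D=2s$.

The two bounds differ only if some $N(t)$ lies in $[3m-2,\,3m+C_k)$. This happens for $O_k(M^{1/3})$ values $m\le M$. □

**What if k grows with m?** The constant $C_k$ is large, so we use a different way of separating the clusters.

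**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $m\ge12$ and $2\le k\le2^m$,*
$$\max\{4\kappa(3m-2),\ c(\log k)^{4/3}\}\le e(m,k)\le4\kappa(3m+52)+C(\log k)^{4/3}.$$

*Proof.* For the lower bound, let $T(D)$ be the dimension of the space of invariants of degree at most D. It is at most the number of products of monomial power sums of total degree at most D. For $0<\tau\le1$, the generating function of these products gives
$$\log T(D)\le\tau D+\sum_{j\ge1}\frac{(1-\exp(-\tau j))^{-3}-1}{j}=\tau D+O(\tau^{-3}).$$
Taking $\tau=D^{-1/4}$ yields $\log T(D)=O(D^{3/4})$. Thus $T(D)<k(3m-6)$ whenever $D\le c(\log k)^{4/3}$. Apply Lemma 1(b) with $t=k$. The other lower bound is in Theorem 1.

For the upper bound, let $D_1=2\kappa(3m+52)+6$. Invariants of degree at most $D_1$ determine a generic shape. Put $r=\lceil\log_2k\rceil\le m$. For bounded r, Lemma 6 suffices, so assume that r is large.

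Let t be least with $\dim\mathcal P_t-\dim\mathcal P_5\ge r$. Then $t=O(r^{1/3})$ and $\dim\mathcal P_t\le2r$, so Lemma 2(b) applies to $\mathcal P_t$. Using the vectors in (2), form the invariants
$$\sum_i\langle v_1,x_i\rangle^{d_1}\langle v_2,x_i\rangle^{d_2}\langle v_3,x_i\rangle^{d_3},\qquad6\le d_1+d_2+d_3\le t.$$
Each has degree at most 6t. Fix the moments of degree at most 5 so that $v_1,v_2,v_3$ is a basis. These invariants are then linear coordinates on the moments of degrees $6,\dots,t$. By Lemma 2(b), they are algebraically independent. Let $\zeta=(\zeta_1,\dots,\zeta_r)$ consist of r of them.

The $2^r\ge k$ multilinear monomials in ζ are linearly independent. For generic prototypes, there are therefore multilinear polynomials $\lambda_a$ with $\lambda_a(\zeta(Q_b))=\delta_{ab}$. Replacing $\lambda_1$ by $1-\sum_{a>1}\lambda_a$, we may assume that they sum to 1. The nonnegative invariant
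$$\Phi(X)=\sum_a\lambda_a(\zeta(X))^2\,|\zeta(X)-\zeta(Q_a)|^2$$
vanishes exactly when $\zeta(X)$ is one of the k distinct points $\zeta(Q_a)$. Its degree is at most $12t(r+1)=O(r^{4/3})$.

Suppose that μ′ agrees with μ to degree $D_1+12t(r+1)$. Then Φ vanishes on the support of μ′. Averaging $\lambda_a(\zeta)$ shows that μ′ has mass $w_a$ above $\zeta(Q_a)$. As μ′ has at most k atoms, this mass is a single atom $Q'_a$. Averaging $\lambda_a(\zeta)I$ shows that $Q'_a$ agrees with $Q_a$ to degree $D_1$. Hence $\mu'=\mu$, and Lemma 1(a) completes the proof. □

## 5 The case of 16 points

The chromosome structures of [9] have $m=16$, and thus 42 shape parameters. Theorem 1 gives $e(16,1)\le36$. A direct count improves its lower bound.

By the expansion in Lemma 5, every invariant of degree at most 8 is a polynomial in the 31 coordinates of the moments of degrees 2, 3 and 4, together with
$$M_{3,0},\quad M_{4,0},\quad\langle M_{2,2},M_{0,2}\rangle,\quad\langle M_{1,3},M_{0,3}\rangle,\quad\langle M_{2,1},M_{1,1}\rangle.$$
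These are $36<42$ polynomials. Lemma 1(b) with $D=10$ gives
$$20\le e(16,1)\le36.$$
For labeled points the exponent is 4 [16]. This comparison concerns strong noise, and says nothing about the noise level of the data in [9].

## 6 Conclusion

In the planted model with strong noise, missing labels raise the sample exponent of a generic prototype from 4 to $4(9m)^{1/3}+O(1)$. For each fixed k and all m outside a set of density zero, we found the exponent exactly, and unknown cluster membership does not increase it. It remains open to find the exponent for every m, and to attain it with an efficient estimator.
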